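# On hidden nodes and the scalability of Trickle: sharp thresholds for the message count

Claude

*Autonomous unpublished manuscript*

**Abstract** In a network of $n$ nodes that all hear each other, the Trickle algorithm sends on the order of $\sqrt n$ messages per interval without a listen-only period. With a listen-only period of length $\eta$ it sends at most $k/\eta$, where $k$ is the redundancy constant. We determine how far these results of Meyfroyt, Borst, Boxma and Denteneer extend when we add $m$ *hidden* nodes, which hear the $n$ original nodes but need not hear each other. Links are lossless, clock skews are independent and uniform, and $k$ is fixed. For the standard value $\eta=\frac12$ there is a sharp threshold at $m=\log n$. Below it the message count always tends to $2k$, and above it the count can be asymptotic to $m$. We find the corresponding threshold for every rational $\eta\in(0,1)$. For $\eta=0$ the square-root law holds as long as $m/n$ stays below $k/(k+1)$, and we determine the worst-case growth exponent beyond that point. Consequently, a listen-only period can *increase* the message count from order $\sqrt n$ to order $n$. Finally, in unit disk networks with $0<\eta<1$, a vanishing fraction of hidden nodes can raise the count to $5k/\eta$, and the factor 5 is optimal.

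**Mathematics Subject Classification** 60J05 · 60J20 · 90B18

## 1 Introduction

Trickle [6, 7] is the standard mechanism for keeping information consistent in low-power wireless networks. Every node schedules one broadcast per interval, and cancels it after hearing $k$ broadcasts in that interval. The designers of the algorithm observed that unsynchronized clocks cause redundant traffic. They therefore reserved the first half of every interval for listening.

Meyfroyt, Borst, Boxma and Denteneer [8] quantified the benefit of this listen-only period in a single cell, that is, a complete graph on $n$ nodes. They treated the broadcasting attempts as a Poisson process and analyzed a Markov chain of residual lifetimes. The resulting message count has order $\sqrt n$ without a listen-only period. It tends to $k/\eta$ when a fraction $\eta>0$ of each interval is reserved. For grids they proposed an approximation by independent cells.

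Less is known outside a single cell. Kermajani et al. [2] and Coladon et al. [1] give approximations that treat different nodes as transmitting independently. The closest exact result that we know is due to Meyfroyt, Stolikj and Lukkien [9], who show that the leaves of a large synchronized star nearly always transmit. There the leaves form almost the whole network. Both [1] and [9] point out that Trickle favors nodes of low degree, and [8, Sect. 2.2] notes that one node may suppress another indefinitely. Long-lasting capture of the medium by an independent set is also familiar from CSMA models on complete partite graphs [10].

The goal of this paper is to find out how much the single-cell assumption of [8] can be relaxed. We add $m$ nodes to the cell, allow arbitrary links among them, and ask when the conclusions of [8] break down.

Our key contribution is an answer with matching upper and lower bounds. With the standard listen-only period, about $\log n$ additional nodes are necessary and sufficient. Without a listen-only period, the additional nodes must form a fraction $k/(2k+1)\ge\frac13$ of the network. Thus the mechanism that makes a perfect cell scale also makes it fragile. As a further contribution, we find the worst case for planar networks with a common transmission range. All results concern the algorithm itself, with one attempt per node per interval.

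### 1.1 Organization of the paper

Section 2 describes the model and Sect. 3 lists the results. Section 4 collects estimates for a single cell, which we use in Sect. 5 for the case $\eta>0$. Section 6 treats residual lifetime chains with heavy tails, which we use in Sect. 7 for the case $\eta=0$. Section 8 deals with planar networks, and Sect. 9 concludes.

## 2 The Trickle algorithm with hidden nodes

### 2.1 Model description

As in [8], all nodes are up to date, all intervals have length 1, and transmissions are instantaneous and lossless. Fix $k\ge1$ and $\eta\in[0,1)$. A network is a finite graph $G$. Node $v$ has a skew $s_v$, uniform on $[0,1)$, and timers $\theta_{v,0},\theta_{v,1},\dots$, uniform on $[\eta,1]$. All these variables are independent.

The $i$th *window* of $v$ opens at time $s_v+i$ and closes at time $s_v+i+\theta_{v,i}$. Each closing is an *attempt*. The attempt is a *transmission* if the neighbors of $v$ made fewer than $k$ transmissions during the window.

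The *message count* $N(G)$ is the expected number of transmissions in $[0,t]$ divided by $t$, as $t\to\infty$. The expectation includes the skews. Upper bounds are proved for the limit superior and lower bounds for the limit inferior.

An *$(n,m)$-network* has $n$ *core* nodes, each adjacent to all other nodes, and $m$ *hidden* nodes with arbitrary links among them. We write $H_{n,m}$ for the one with no links among the hidden nodes.

Logarithms are natural, and $\delta=n^{-1/2}$. Positive constants $c$ and $C$ may change from line to line and may depend on fixed parameters. They do not depend on $n$, $m$ or the links.

### 2.2 Basic properties

Let $\mathcal F_t$ be generated by the skews and the attempts up to time $t$. We use three properties throughout.

**(P1)** A clique makes at most $k$ transmissions in any interval $(t,t+\eta]$. Indeed, the last sender has heard all the others.

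**(P2)** If $j\le k$ windows of nodes in a set $U$ lie in a time interval, then that interval contains at least $j$ transmissions by nodes in or adjacent to $U$. Indeed, either all $j$ attempts succeed, or one of the windows contains $k$ transmissions.

**(P3)** For a stopping time $\tau$, the timers of windows opening after $\tau-\eta$ are still independent and uniform given $\mathcal F_\tau$. We call them *fresh*.

To *mute* a set of nodes at time $\tau$ means to cancel all their later attempts, keeping all timers the same. The muted and true processes agree until one of these nodes transmits in the true process.

## 3 Main results

Define
$$\kappa(\eta)=2\eta+(1-2\eta)\log\frac{1-2\eta}{1-\eta}\quad\text{for }0<\eta<\tfrac12,\qquad \kappa(\tfrac12)=1 .$$

**Theorem 1** *Let $\eta\in(0,1)$ be rational, let $\varepsilon\in(0,1)$, and let $n\to\infty$.*

*(i) If $\eta\le\frac12$ and $m\le(1-\varepsilon)\log n/\kappa(\eta)$, then $N(G)=k/\eta+o(1)$, uniformly over all $(n,m)$-networks $G$.*

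*(ii) If $\eta\le\frac12$ and $m\ge(1+\varepsilon)\log n/\kappa(\eta)$, or if $\eta>\frac12$ and $m\to\infty$, then $N(H_{n,m})=(1+o(1))m$.*

For the case $\eta=0$, define
$$\gamma(\mu)=\begin{cases}\frac12,&0<\mu\le\frac{k}{k+1},\\[2pt] 1-\frac k2\left(\frac1\mu-1\right),&\frac{k}{k+1}\le\mu\le1,\\[2pt] 1,&\mu\ge1.\end{cases}$$

**Theorem 2** *Let $\eta=0$, let $\mu>0$, and let $n\to\infty$.*

*(i) Every $(n,m)$-network with $m\le\mu n$ satisfies $c\sqrt n\le N(G)\le n^{\gamma(\mu)+o(1)}$. If $\mu<k/(k+1)$, then $N(G)\le C\sqrt n$.*

*(ii) If $m/n\to\mu$, then $N(H_{n,m})=n^{\gamma(\mu)+o(1)}$.*

Together the two theorems reverse the comparison that holds in a single cell.

**Corollary 1** *Let $m=\lfloor\mu n\rfloor$ with $0<\mu<k/(k+1)$. The message count of $H_{n,m}$ is $\Theta(\sqrt n)$ for $\eta=0$, and $(\mu+o(1))n$ for every rational $\eta\in(0,1)$.*

This is the largest possible order of increase. In any network of $\nu$ nodes the count is at most $\nu$. For $\eta=0$, an interval of length $\nu^{-1/2}$ contains a window with probability at least $c$, so (P2) gives
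$$N(G)\ge c\sqrt\nu. \tag{1}$$

In a *unit disk network*, the nodes are points in the plane and are adjacent when their distance is at most 1.

**Theorem 3** *Let $\eta\in(0,1)$. Every unit disk $(n,m)$-network with $n\ge1$ has $N(G)\le5k/\eta$. There are unit disk $(n,m)$-networks with $m=o(n)$ and $N(G)\to5k/\eta$.*

## 4 The broadcasting process of a cell

Let $\eta>0$. Consider a set $U$ of $\nu$ nodes, with $\nu$ large, and put $d=\nu^{-1/2}$. We call its skews *regular* if every arc of $\mathbb R/\mathbb Z$ of length $\ell\ge d/2$ contains between $\nu\ell/2$ and $2\nu\ell$ of them. By Chernoff's bound on a grid of arcs, this fails with probability at most $Ce^{-c\sqrt\nu}$. In this section we condition on regular skews.

Among the windows of $U$ that open after time $x\ge0$, let the first close at $x+\eta+D^-(x)$ and the $k$th at $x+\eta+D^+(x)$. We say that $U$ *covers* a time span if every subinterval of length $\eta+d\log\nu$ contains $k$ windows of $U$.

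**Lemma 1** *For large $\nu$:*

*(a) $\mathbb P[D^+(x)>ld]\le Ce^{-cl^2}$ for all $l\ge0$.*

*(b) $\mathbb P[D^-(x)>ld]\ge c_l>0$ for each fixed $l\ge1$.*

*(c) $U$ covers a given span of length at most $\nu$ with probability at least $1-1/\nu$.*

*The same bounds hold given $\mathcal F_\tau$ if $x$, or the start of the span, is $\mathcal F_\tau$-measurable and at least $\tau-\eta$.*

*Proof* See Appendix. □

By (c) and (P2),
$$\text{the nodes in or adjacent to }U\text{ transmit at total rate at least }k/\eta-o(1). \tag{2}$$

Now let $U$ be a clique that hears no outside transmission after a stopping time $\tau$. Denote its transmissions after $\tau$ by $t_1<t_2<\cdots$. By (P2), $t_k\le\tau+2$. We split the transmissions into $k$ *tokens* $x_j=t_{r+jk}$, $j\ge0$, one for each $r=1,\dots,k$. The *phase* of a token is $y_j=x_j-j\eta$.

**Lemma 2** *Each token satisfies $D^-(x_j)\le y_{j+1}-y_j\le D^+(x_j)$. If an interval $I$ of length $ld$ is known at time $x_0$, then the expected number of steps $[y_j,y_{j+1}]$ meeting $I$ is at most $C(l+1)$.*

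*Proof* The window closing at $t_{i+k}$ contains fewer than $k$ earlier transmissions, so it opens after $t_i$. This gives the lower bound. The upper bound follows from (P2).

By Lemma 1(b), each increment of the phase exceeds $d$ with conditional probability at least $c_1$. Hence the phase spends at most $1/c_1$ steps on average in an interval of length $d$. At most one further step enters or jumps over $I$. □

## 5 Message count with a listen-only period

We now prove Theorem 1. The idea is that the core loses the medium after a time of about $n$. It recovers the medium when the hidden nodes make no attempt for a time $\eta$.

We first compute the probability of such a pause for $\eta\le\frac12$. Let $p(s)$ be the probability that a node with skew $s$ makes no attempt in $[a,a+\eta]$, where $a\ge2$ is an integer. Then $p(s)=1-\omega(s)/(1-\eta)$, where $\omega(s)$ is the overlap of $[a,a+\eta]$ with $[s+\eta,s+1]+\mathbb Z$. As $s$ goes round the circle, $\omega(s)$ rises from $0$ to $\eta$ with slope 1, stays there for a length $1-2\eta$, and falls back with slope $-1$. Therefore
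$$-\int_0^1\log p(s)\,ds=-2\int_0^\eta\log\Big(1-\frac{x}{1-\eta}\Big)dx-(1-2\eta)\log\frac{1-2\eta}{1-\eta}=\kappa(\eta), \tag{3}$$
where the last logarithmic term is read as zero for $\eta=\frac12$.

In this section $q$ is the denominator of $\eta$, and $\Delta=\delta\log n$.

### 5.1 Below the threshold

*Proof of Theorem 1(i)* By (P1) and (2), it suffices to show that the hidden nodes transmit at total rate $o(1)$. We condition on skews with the following properties:

- the core skews are regular;
- no hidden skew lies in $[0,\Delta]$;
- $p(s_h)\ge n^{-1/4}$ for every hidden node $h$;
- $\prod_hp(s_h)\ge n^{-1+\varepsilon/2}$.

The first three properties fail with probability $O(mn^{-1/4})+Ce^{-c\sqrt n}$. For the fourth, (3) gives $\mathbb E[p(s)^{-\lambda}]\le e^{\lambda(1+\varepsilon/4)\kappa}$ for small $\lambda>0$. By Markov's inequality it fails with probability at most $n^{-\lambda\varepsilon/4}$. The hidden nodes have total rate at most $m=O(\log n)$, so the exceptional skews contribute $o(1)$.

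Divide time into periods of length $T=\lceil n^{1-\varepsilon/6}\rceil$, and fix a period other than the first. For an integer $a$ in it, the probability of no hidden attempt in $[a,a+\eta+\Delta]$ is at least
$$\prod_h\big(p(s_h)-2\Delta\big)\ge\tfrac12n^{-1+\varepsilon/2}.$$
These events are independent for even $a$. Except with probability $\exp(-cn^{\varepsilon/6})$, one of them occurs in the first $n^{1-\varepsilon/3}$ time units of the period. Take the first such $a$, and mute the hidden nodes at $\tau=a+\eta+\Delta$. Let $\mathcal E$ be the event that the core covers the period and the following two time units.

Suppose that $\mathcal E$ holds and that the true process has a hidden transmission after $\tau$ in the period. Let $(b,e)$ be the window of the first one. The interval $(e-\eta-\Delta,e)$ begins after $a$, so it contains $k$ core transmissions. Hence $e-b<\eta+\Delta$. It follows that $b>a$, and then $b>a+\Delta=\tau-\eta$ by the choice of skews. Furthermore, $(b-\Delta,b+\eta)$ contains $k$ core transmissions and $(b,e)$ does not. So there is a core transmission in $(b-\Delta,b]$.

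Call a hidden window *exposed* if it opens in the period, after $\tau-\eta$, and at most $\Delta$ after a core transmission of the muted process. We have shown that some exposed window must be shorter than $\eta+\Delta$. The timers of exposed windows are fresh, and are independent of the muted process and of $\mathcal E$. Each is that short with probability at most $2\Delta$.

It remains to count the exposed windows. At most $m$ of them open before $\tau+\Delta$. Any other one, belonging to node $h$, follows a token transmission $x_j\in[s_h-\Delta,s_h]+\mathbb Z$. Then
$$y_j\in[s_h-\Delta,s_h]+q^{-1}\mathbb Z .$$
On $\mathcal E$ the phase stays in $[y_0,y_0+CT\Delta]$ during the period, and this range meets $O(T\Delta)$ of these intervals. By Lemma 2, the expected number of exposed windows on $\mathcal E$ is $O(mT\Delta\log n)$.

A hidden transmission between $\tau$ and the end of the period therefore has probability
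$$O(1/n+mT\Delta^2\log n)=O(n^{-\varepsilon/6}\log^4n).$$
The time before $\tau$ is a fraction $O(n^{-\varepsilon/6})$ of the period. Multiplying both quantities by $m$ completes the proof. □

### 5.2 Above the threshold

*Proof of Theorem 1(ii)* The bound $N\le m+k/\eta$ follows from (P1). For the lower bound we may discard skews of probability $o(1)$. We assume that both the core skews and the hidden skews are regular.

**Step 1: from any stopping time $\tau$, a hidden node transmits within expected time $O(n)$.**

Mute the hidden nodes at $\tau$, and fix a core token and a hidden node $h$. Choose $z\in[x_0+1,x_0+2)$ with $z\equiv s_h\pmod1$. For a constant $K$, let $j^*$ be the first multiple of $q$ with $y_{j^*}\ge z-K\delta$. Lemma 2 gives $\mathbb E[j^*]\le C\sqrt n$.

For each $l\ge K$, the phase visits $[z-(l+1)\delta,z-l\delta)$ at most $C$ times on average. By Lemma 1(a), it advances more than $l\delta$ in $q$ steps with conditional probability at most $Ce^{-cl^2}$. Thus
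$$\mathbb P[y_{j^*}\ge z]\le C\sum_{l\ge K}e^{-cl^2}\le\tfrac14$$
for a large fixed $K$. Since $j^*\eta$ is an integer, a window of $h$ opens at $b=z+j^*\eta$. With probability at least $\frac12$, we have $0<b-x_{j^*}\le K\delta$ and $b\le\tau+C\sqrt n$.

Given this, Lemmas 1(b) and 2 show that $x_{j^*+1}>b+\eta+\delta$ with probability at least $c$. Independently, the window of $h$ has length at most $\eta+\delta$ with probability at least $\delta$. If both occur, the window lies between consecutive transmissions of one token, so it contains fewer than $k$ core transmissions. In the true process, either $h$ transmits or a hidden node has already transmitted after $\tau$.

So a hidden node transmits within time $C\sqrt n$ with probability at least $c/\sqrt n$. Repeating the argument proves the claim.

**Step 2: after a hidden transmission at a stopping time $\sigma$, the core is silent on $[\sigma+1,\sigma+3]$ with probability at least $\frac12$.**

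Let $M(u)$ be the number of core transmissions in $(u-\eta,u]$. The transmission at $\sigma$ shows that $M(\sigma)<k$. A core node that transmits in $(\sigma,\sigma+\eta)$ has heard the transmission at $\sigma$, so it has heard at most $k-2$ core transmissions. Hence $M(u)<k$ for all $u\in[\sigma,\sigma+\eta)$. In particular, $(\sigma,\sigma+\eta)$ contains fewer than $k$ core transmissions. We can therefore choose $u\in[\sigma,\sigma+\eta)$ such that the first core transmission $v$ after $u$ satisfies $v\ge u+\eta/k$.

By Lemma 1(c), the hidden nodes cover $(\sigma-\eta,\sigma+3)$ with conditional probability at least $\frac12$. Suppose that they do and that $v\le\sigma+3$. As $m\to\infty$, there are $k$ hidden windows in
$$(v-\eta-\eta/k,\,v)\subset(u-\eta,\,v).$$
The larger interval contains fewer than $k$ core transmissions, so all $k$ windows end in transmissions. These occur in $(v-\eta,v)$ and suppress the attempt at $v$, a contradiction.

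**Step 3: the silence persists.**

Call an interval of length $\eta$ a *lull* if it contains fewer than $k$ hidden attempts. Suppose that the core transmits at time $v$ after a silence of length at least 2. All hidden attempts in $(v-\eta,v)$ are then transmissions, so this interval is a lull. We show that, for skews of probability $1-o(1)$, any given period of length $T=n^{1+\varepsilon/3}$ after time 2 contains a lull with probability $o(1)$.

Fix a large integer $L$. Every lull contains a test interval $(i/L,\,i/L+\eta-1/L)$ with $i\in\mathbb Z$. There are only $L$ test intervals modulo 1.

If $\eta>\frac12$, take $\eta-1/L>1-\eta$. For each test interval, an arc of skews of positive length makes an attempt in it certain. With probability $1-o(1)$ each of the $L$ arcs contains $k$ hidden skews, and then there are no lulls.

If $\eta\le\frac12$, let $p_L(s)\ge1/L$ be the probability of no attempt in a given test interval. By (3) and monotone convergence, $-\int\log p_L>(1-\varepsilon/4)\kappa$ for large $L$. By the law of large numbers, we may assume that $\prod_hp_L(s_h)\le e^{-(1-\varepsilon/4)\kappa m}$ for all $L$ positions. A test interval then contains fewer than $k$ hidden attempts with probability at most
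$$(mL)^{k-1}e^{-(1-\varepsilon/4)\kappa m}\le n^{-1-\varepsilon/2+o(1)}.$$
A union bound over $O(T)$ test intervals proves the claim.

By Steps 1 and 2, a core silence of length 2 occurs within expected time $O(n)=o(T)$ of the start of a period. By Step 3, with probability $1-o(1)$ it lasts until the period ends. Hence an expected fraction $1-o(1)$ of the hidden attempts in each period are transmissions. □

## 6 Residual lifetime chains with heavy tails

The following heuristic explains which chains arise for $\eta=0$. Let $A$ be the age of the $k$th most recent core transmission, and suppose that $\delta\ll A\ll1$. The hidden nodes of $H_{n,m}$ then transmit at a rate of about $mA$. A core window must be shorter than about $k/(mA)$ to succeed. So the core transmits at a rate of about $\beta/A$, where $\beta=kn/m$. This is the hazard rate of a Pareto distribution.

We need two facts about such chains. Both rest on the form of the invariant measure found in [8, Theorem 2], and the first is its discrete-time analogue.

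**Lemma 3** *Let $g:\mathbb N\to(0,1)$ be bounded away from zero. Define binary variables by $B'_j=1$ for $j<0$, and for $j\ge0$ by $\mathbb P[B'_j=1\mid B'_i,\ i<j]=g(J'_j)$. Here $J'_j$ is the distance from $j$ back to the $k$th most recent one. The stationary distribution of $J'_j$ is proportional to*
$$\binom{a-1}{k-1}w(a),\qquad w(a)=\prod_{i=1}^{a-1}(1-g(i)),\qquad a\ge k.$$

*Proof* The distances $a_1<\dots<a_k$ to the last $k$ ones form an irreducible Markov chain. We check that the summable weight $w(a_k)$ is invariant. A state with $a_1>1$ receives mass $w(a_k-1)(1-g(a_k-1))=w(a_k)$. A state with $a_1=1$ receives mass $\sum_{a\ge a_k}w(a)g(a)=w(a_k)$. There are $\binom{a-1}{k-1}$ states with $a_k=a$. □

Next fix $\beta>k$ and put $p=\beta-k+1>1$. Let $W_1,W_2,\dots$ be independent with $\mathbb P[W_j>x]=(1+x)^{-\beta}$. For $k\ge2$, let $(\xi_{2-k},\dots,\xi_0)$ be uniform on the simplex of nonnegative vectors with sum 1, and define
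$$\Sigma_j=\xi_{j-k+2}+\dots+\xi_j,\qquad \xi_{j+1}=W_{j+1}\Sigma_j. \tag{4}$$
For $k=1$, define only $\Sigma_0=1$ and $\xi_1=W_1$. Power tails for recursions of this type go back to Kesten [3]. Here the invariant measure identifies the exponent and gives a short direct proof.

**Lemma 4** *For every $p'>p$ there are $L\ge2$, $r\in\mathbb N$ and $\zeta>0$ such that, with probability greater than $L^{-p'}$, some $j<r$ satisfies $\xi_{j+1}>L$ and $\Sigma_0,\dots,\Sigma_j\ge\zeta$. For $k=1$ we can take $r=1$.*

*Proof* The case $k=1$ is immediate. For $k\ge2$, consider the chain formed by the last $k-1$ values of $\xi$. The density $(z_1+\dots+z_{k-1})^{-\beta}$ is invariant, because
$$\int_0^\infty\beta(z_1+\dots+z_k)^{-\beta-1}dz_1=(z_2+\dots+z_k)^{-\beta}.$$
In terms of the sum $\rho$ and the direction, this measure is proportional to $\rho^{-p-1}d\rho$ times the uniform distribution on the simplex. Apply invariance to the set $\{\rho>1\}$ and use the linearity of (4):
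$$\frac1p=\int_0^\infty\rho^{-p-1}\,\mathbb P[\rho\Sigma_j>1]\,d\rho=\frac{\mathbb E[\Sigma_j^p]}p .$$
Thus $\mathbb E[\Sigma_j^p]=1$ for all $j$.

Let $\xi^*=\sup_{j\ge1}\xi_j$, and suppose that $\mathbb P[\xi^*>L]\le L^{-p'}$ for all $L\ge2$. Then $\xi^*$ has a finite $p$th moment. By the conditional Borel–Cantelli lemma, $\xi^*=\infty$ almost surely on the event $\{\limsup\Sigma_j>0\}$. So $\Sigma_j\to0$ almost surely. Since $\Sigma_j\le1+k\xi^*$, dominated convergence contradicts $\mathbb E[\Sigma_j^p]=1$.

Hence $\mathbb P[\xi^*>L]>L^{-p'}$ for some $L\ge2$. Now take $r$ large and $\zeta$ small. □

## 7 Message count without a listen-only period

Throughout this section $\eta=0$.

### 7.1 Upper bound

Let $m\le\mu n$ and fix $0<\beta<k/\mu$. Choose $\varepsilon\in(0,\frac12)$ with $(1-\varepsilon)^5k\ge(1+\varepsilon)\mu\beta$. We condition on skews such that every arc of length $\ell\ge\delta/3$ contains between $(1-\varepsilon)n\ell$ and $2n\ell$ core skews, and at most $(1+\varepsilon)\mu n\ell$ hidden skews. The remaining skews have probability at most $Ce^{-c\sqrt n}$ and contribute $o(1)$ to $N(G)$.

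Divide time into blocks $(j\delta,(j+1)\delta]$. Let $B_j$ indicate that block $j$ contains a core transmission, and put $B_j=1$ for $j<0$. Let $J_j$ be the distance from $j$ back to the $k$th most recent one. With $a^*=\lfloor\varepsilon\sqrt n\rfloor-1$, define
$$g(a)=\begin{cases}\beta/(a+K),&a\le a^*,\\ c_0\delta/\log n,&a>a^*,\end{cases}\qquad \phi(a)=\begin{cases}a,&a\le a^*,\\ \sqrt n\log n,&a>a^*.\end{cases}$$

**Lemma 5** *There are constants $K>\beta$ and $c_0>0$ such that the following holds for large $n$. Given $\mathcal F_{j\delta}$, we have $B_j=1$ with probability at least $g(J_j)$, and the expected number of transmissions in block $j$ is at most $C\phi(J_j)$.*

*Proof* Write $t=j\delta$ and $a=J_j$. Given $\mathcal F_t$, the windows that have not yet closed do so independently. One that opens at $b$ closes uniformly on $(\max(b,t),b+1)$. We use the Bonferroni inequality
$$\mathbb P[Z\ge1]\ge\mathbb E[Z]-\tfrac12\mathbb E[Z(Z-1)]. \tag{5}$$

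**Case 1: $a\le a^*$.** Only windows opening in $(t-a\delta,t+\delta]$ can produce a transmission in the block. Call them eligible. There are at most $Ca\sqrt n$ of them, each with closing density at most $1/(1-\varepsilon)$. This proves the second assertion. The total closing density of the eligible hidden windows is at most
$$\Lambda=\frac{1+\varepsilon}{1-\varepsilon}\,\mu\sqrt n\,(a+K).$$

Since $\int_0^\infty\mathbb P[\mathrm{Poi}(u)<k]\,du=k$, we can choose $M$ such that the integral over $[0,M]$ exceeds $(1-\varepsilon/2)k$. Take $K$ large enough that $M/\Lambda\le\varepsilon\delta$. Let $Z$ count the core windows that open in $(t,t+(1-\varepsilon)\delta]$, have length at most $M/\Lambda$, and contain fewer than $k$ eligible hidden attempts. If $Z\ge1$, then $B_j=1$: such a window either succeeds or contains a core transmission.

Consider a subinterval of the block of length $\theta\le M/\Lambda$. The number of eligible hidden attempts in it is a sum of independent indicators. Their total mean is at most $\Lambda\theta$, and each has mean at most $2\delta$. By Le Cam's inequality [4], its total variation distance from the Poisson law of the same mean is at most the sum of the squared means, hence at most $2M\delta$. Integrating over $\theta$ gives the first bound below, and counting pairs of short core windows gives the second:
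$$\mathbb E[Z]\ge(1-\varepsilon)^3\frac{k\sqrt n}{\Lambda},\qquad \mathbb E[Z(Z-1)]\le\Big(\frac{2M\sqrt n}{\Lambda}\Big)^2 .$$
We have $\sqrt n/\Lambda\le1/(\mu K)$. For large $K$, (5) therefore gives
$$\mathbb P[Z\ge1]\ge(1-\varepsilon)^4k\sqrt n/\Lambda\ge\beta/(a+K).$$

**Case 2: $a>a^*$.** An open window whose interval ends at $t+s$ closes in the block with probability $\min(1,\delta/s)$. Summing over the skews, and including windows that open in the block, gives at most $C\sqrt n\log n$ expected attempts.

Windows with $s<\delta/3$ cannot close in the last two thirds of the block. So the total closing density there is at most $\Lambda'=Cn\log n$. Let $Z$ count the core windows that open in the middle third, have length at most $1/(2\Lambda')$, and contain no hidden attempt. A window of that length contains no hidden attempt with probability at least $\frac12$. Hence $\mathbb E[Z]\ge c\delta/\log n$, while $\mathbb E[Z(Z-1)]\le C\delta^2$. Again $Z\ge1$ implies $B_j=1$, and (5) applies. □

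*Proof of Theorem 2(i)* For large $n$, the function $g$ is nonincreasing and $\phi$ is nondecreasing. We couple $B$ with the sequence $B'$ of Lemma 3 so that $B'_j\le B_j$ for all $j$. If this holds before $j$, then $J'_j\ge J_j$. Hence $g(J'_j)\le g(J_j)$, and by Lemma 5 we can obtain $B'_j$ by thinning $B_j$.

The weights in Lemma 3 satisfy $w(k)\ge c$, and $w(a)\le Ca^{-\beta}$ for $a\le a^*+1$. Beyond that point they decay geometrically with ratio $1-c_0\delta/\log n$. There are $\sqrt n$ blocks per unit of time, so
$$N(G)\le C\sqrt n\sum_a\phi(a)a^{k-1}w(a)\le C\sqrt n\Big(\sum_{a\le a^*}a^{k-\beta}+n^{(k+1-\beta)/2}\log^{k+1}n\Big). \tag{6}$$

If $\mu<k/(k+1)$, we can choose $\beta>k+1$, and (6) is $O(\sqrt n)$. Otherwise we let $\beta\uparrow k/\mu$ and obtain the exponent $1-\frac k2(\frac1\mu-1)$. The bound $N(G)\le n+m$ covers $\mu\ge1$. The lower bound is (1). □

### 7.2 Lower bound

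We now show that $H_{n,m}$ has core silences of macroscopic length often enough to match (6).

*Proof of Theorem 2(ii)* Fix $\beta>\max(k,k/\mu)$ and $p'>p=\beta-k+1$, and take $L$, $r$, $\zeta$ from Lemma 4. We show that every interval $(i,i+1)$, with $i$ a nonnegative integer, contains at least $cn^{(3-p')/2}$ transmissions in expectation. Letting $\beta$ and $p'$ decrease to their infima, and using part (i), then proves the theorem.

**Comparison with Poisson processes.** Each node opens one window in $(i,i+1)$. Its pair of endpoints $(b,e)$ has density 1 on the triangle $i<b<e<i+1$.

Choose $\varepsilon>0$ so that $n_h=(1-\varepsilon)m$ and $n_c=\beta n_h/k$ satisfy $n_c\ge(1+\varepsilon)n$ for large $n$. Sampling Poisson numbers of nodes with means $n_c$ and $n_h$ gives independent Poisson processes $\mathcal C$ and $\mathcal H$ on the triangle. Except with probability $e^{-cn}$, every core window in the triangle belongs to $\mathcal C$, and every member of $\mathcal H$ is a hidden window. The construction below uses only $\mathcal C$, $\mathcal H$ and auxiliary coins. Its consequences for the algorithm hold whenever these two inclusions hold.

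Rescale the interval to $(0,T)$ with $T=\sqrt{n_h}$. The intensities of $\mathcal H$ and $\mathcal C$ become $1$ and $\beta/k$. We reveal each window at its closing time, so the unrevealed windows are independent of the past. Call a time $t\ge a$ *$a$-quiet* if $(t-a,t]$ contains no core transmission and $(t-\sqrt a,t]$ contains at least $k$ transmissions.

**A stage at scale $a$.** Start at a stopping time $t_0\ge a$, and put $u_j=t_0-a$ for $j\le0$. Given $t_j$, put $A_j=t_j-u_{j-k+1}$. The *marks* of step $j$ are the closing times after $t_j$ of the $\mathcal H$-windows that open after $u_{j-k+1}$. They form a Poisson process with intensity $A_j+s$ at time $t_j+s$. Let $t_{j+1}=u_{j+1}$ be the first closing time after $t_j$ of a $\mathcal C$-window that has length at most $2\sqrt a$ and contains fewer than $k$ marks.

The stage ends at $t_j+La$ for the first $j<r$ with $t_{j+1}-t_j>La$. If there is no such $j$, it ends at $t_r$. In both cases it lasts at most $rLa$. It *succeeds* if it ends in the first way and each of its subintervals of length $\sqrt a$ contains $k$ windows of $\mathcal H$.

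We claim that if $t_0$ is $a$-quiet, then a successful stage ends at an $La$-quiet time. By (P2) and the quietness of $t_0$, every core window longer than $2\sqrt a$ that closes during the stage is suppressed. Suppose inductively that the core transmissions in $(t_0,t_j]$ are among $t_1,\dots,t_j$. Fewer than $k$ of these come after $u_{j-k+1}$. So every mark of step $j$ is a transmission until the core next transmits. By the definition of $t_{j+1}$, the core cannot transmit within the stage before $t_{j+1}$. This completes the induction, and (P2) supplies the $k$ transmissions at the end of the stage.

Next we bound the success probability. For $s\ge0$, the expected time from $t_j+s$ to the $k$th following mark is at most $k/(A_j+s)$. Conditioning on the marks and applying Jensen's inequality gives
$$\mathbb P[t_{j+1}-t_j>x\mid\text{past}]\ge\exp\Big(-\frac{2\beta\sqrt a}{A_j}-\int_0^x\frac{\beta\,ds}{A_j+s}\Big)=e^{-2\beta\sqrt a/A_j}\Big(1+\frac x{A_j}\Big)^{-\beta}.$$
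The first term in the exponent accounts for $\mathcal C$-windows opening before $t_j$.

We can therefore couple the stage with (4) so that $t_{j+1}-t_j\ge A_jW_{j+1}$, except with conditional probability at most $2\beta\sqrt a/A_j$. Until an exception occurs, induction gives $A_j\ge a\Sigma_j$ and $t_{j+1}-t_j\ge a\xi_{j+1}$. The event of Lemma 4 thus makes the stage end in the first way, apart from a probability of at most $2\beta r/(\zeta\sqrt a)$. The condition on subintervals also fails with probability tending to zero as $a\to\infty$.

Hence there is a constant $a_0\ge1$ such that every stage at scale $a\ge a_0$ succeeds with conditional probability at least $L^{-p'}$. With an additional coin, we make this probability exactly $L^{-p'}$.

**Trials.** A trial starting at time $t$ first checks two conditions:

- no $\mathcal C$-window lies in $(t,t+a_0+1]$;
- each of $(t,t+1)$ and $(t+a_0,t+a_0+1)$ contains $k$ windows of $\mathcal H$.

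These hold with constant positive probability. By (P2), they make $t+a_0+1$ an $a_0$-quiet time. The trial then runs stages at scales $a_0,a_0L,\dots,a_0L^{I-1}$, where $I$ is the largest integer with $ra_0L^I\le T/8$. It stops at the first failure or upon completion, and the next trial starts at once. The first trial starts at time 0.

A trial lasts at most $T/2$. Its expected duration is at most
$$a_0+1+\sum_{l\ge0} L^{-lp'}ra_0L^{l+1}\le C,$$
since $p'>1$. So at least $cT$ trials start before $T/2$ in expectation, and each is completed with probability at least $cT^{-p'}$. A completed trial lasts at least $a_0L^I\ge cT$, so only a bounded number are completed. It follows that, with probability at least $cT^{1-p'}$, the core is silent on a subinterval of $(0,T)$ of length $cT$.

Except with probability $e^{-cT^2}$, every such subinterval contains at least $cT^2$ windows of $\mathcal H$. When the core is silent, all of them end in transmissions. The expected number of transmissions is therefore at least $cT^{3-p'}\ge cn^{(3-p')/2}$. □

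### 7.3 Discussion of results

The two thresholds differ because the core recovers in different ways. For $\eta=0$, a very short core window can fit between hidden transmissions, so core silences have polynomial tails. A listen-only period removes exactly these windows, and recovery then requires an exponentially rare pause. The short windows that cause the short-listen problem are thus also what protects the cell against hidden nodes.

*Remark 1* The logarithmic threshold depends on the lack of synchronization. If all skews are equal, the first $k$ attempts of an interval come from the core with probability $1-O(m/n)$. The message count is then $k+O(m^2/n)$, so $o(\sqrt n)$ hidden nodes have no effect in the limit.

## 8 Planar networks

We first prove the upper bound of Theorem 3. The senders in an interval $(t,t+\eta]$ are distinct, and each is adjacent to fewer than $k$ earlier ones. Greedy coloring splits them into $k$ independent sets. Hence
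$$N(G)\le k\,\alpha(G)/\eta, \tag{7}$$
where $\alpha(G)$ is the independence number. Among any six points in a disk of radius 1, two are at distance at most 1. A unit disk network with a core node therefore has $\alpha(G)\le5$.

For the construction, place the core $Q_0$ at the origin. Place cliques $Q_1,\dots,Q_5$ at the vertices of a regular pentagon on the unit circle, with
$$|Q_1|=\lceil n/\sqrt{\log n}\,\rceil,\qquad |Q_2|=\dots=|Q_5|=\lceil n^{1/4}\rceil .$$
The pentagon has side greater than 1, so these five cliques do not hear each other. Put $d_i=|Q_i|^{-1/2}$ and $T=n^{1/9}$, and condition on regular skews in all six cliques.

The sizes are chosen so that the phases of $Q_1$ hardly move in time $T$, while those of $Q_2$ drift past them. The two cliques then rarely leave the medium free at the same moment.

**Lemma 6** *Let $\tau$ be a stopping time such that $(\tau-\eta,\tau]$ contains at least $k$ transmissions. Given $\mathcal F_\tau$, the core is silent on $(\tau,\tau+T]$ with probability at least $\frac12e^{-C\sqrt{\log n}}$.*

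*Proof* Mute the core at $\tau$. The other cliques then evolve independently. Core windows that opened by $\tau-\eta$ and are still open at $\tau$ are suppressed. A core window opening at $b\in(\tau-\eta,\tau+T]$ has a fresh timer. Let $\pi(b)$ be its probability, given the muted process, of containing fewer than $k$ transmissions. The probability in the lemma is at least $\mathbb E\prod_b(1-\pi(b))$.

Let $X$ consist of $\tau-\eta$ and the transmissions of $Q_0\cup Q_1$ in $(\tau-\eta,\tau+T]$. Assign $b$ to the last $x\in X$ with $x\le b$. With $D^+$ taken for $Q_1$, (P2) gives
$$\pi(b)\le\frac{(x+D^+(x)-b)_+}{1-\eta}. \tag{8}$$
The windows assigned to $x$ thus contribute at most $Cn(D^+(x)+\delta)^2$ to $\sum_b\pi(b)$. Condition on the past at time $\max(x,\tau)$ and on the whole evolution of $Q_2$. By Lemma 1(a), this bound has mean at most $Cnd_1^2\le C\sqrt{\log n}$.

Let $\mathcal E$ be the event that $Q_1$ and $Q_2$ both cover $(\tau-\eta,\tau+T+4)$. It has probability $1-o(1)$. On $\mathcal E$, (8) shows that $\pi(b)\le\frac12$, and that $\pi(b)=0$ unless $b\in[x,x+d_2]$.

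Call $x\in X$ *critical* if $x\le\tau+2$, or if $[x,x+d_2]$ meets an interval $[x_j,x_{j+1}-\eta]$ for some token $(x_j)$ of $Q_2$. If $b>\tau+2$ lies in none of these intervals, then $Q_2$ transmits $k$ times in $(b,b+\eta)$, and $\pi(b)=0$. So on $\mathcal E$ only critical points contribute.

We now count the critical points. By (P1), there are $O(1)$ with $x\le\tau+2$. On $\mathcal E$, each phase of $Q_1$ moves by at most $CTd_1\log n\le d_2$. For $x>\tau$, the intervals $[x,x+d_2]$ therefore lie in the $\eta\mathbb Z$-translates of $k$ intervals of length $2d_2$. These are determined by the initial phases of $Q_1$, and so are independent of $Q_2$.

Each phase of $Q_2$ moves by at most $CTd_2\log n=o(1)$ on $\mathcal E$, so only $O(1)$ of the translates are within its reach. By Lemma 2, the expected number of its steps that meet them is $O(1)$. By (P1), each such step makes at most $k$ points critical. The expected number of critical points on $\mathcal E$ is thus $O(1)$.

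Choose a constant $K$ such that, with probability at least $\frac34$, the event $\mathcal E$ holds and there are at most $K$ critical points. Whether $x$ is critical is determined by $x$ and the evolution of $Q_2$. So the first $K$ critical points contribute at most $CK\sqrt{\log n}$ in expectation. By Markov's inequality, with probability at least $\frac12$ we have $\sum_b\pi(b)\le C\sqrt{\log n}$ and all $\pi(b)\le\frac12$. The lemma follows. □

*Proof of Theorem 3* From any stopping time, with probability at least $\frac12$ the next $(k+1)\eta$ time units contain at least $k^2$ transmissions. This follows from (P2) and Lemma 1(c) for the core. Since $k^2>(k+1)(k-1)$, one of the $k+1$ consecutive subintervals of length $\eta$ then contains $k$ transmissions. A time $\tau$ as in Lemma 6 is therefore reached in expected time $O(1)$.

Form cycles as follows. Start at such a time $\tau$, run until the first core transmission or until $\tau+T$, and then wait for the next such time. By (P1), a cycle contains $O(1)$ core transmissions in conditional expectation. By Lemma 6, its conditional expected length is at least $n^{1/9-o(1)}$. Its expected remaining length is never more than $T+C$. Optional stopping now shows that the core transmits at rate at most $n^{-1/9+o(1)}$.

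By (2), each of the five sets $Q_0\cup Q_i$ transmits at rate at least $k/\eta-o(1)$. Adding these rates and subtracting four times the rate of the core gives $N(G)\ge5k/\eta-o(1)$. □

*Remark 2* The independent-cell rule behind [8, Eq. (50)] predicts about $(\nu/S)\,k/\eta$ messages for $\nu$ nodes that each reach $S$ nodes, with $S$ large. In our example $S=(1-o(1))\nu$ for every node, so the true count is asymptotically five times the prediction. No larger factor is possible in a unit disk network whose closed neighborhoods all have size at least $S$. Indeed, each closed neighborhood contains at most five nodes of an independent set, so $\alpha(G)\le5\nu/S$ and (7) applies. The rule was proposed for grids, and our example is not a grid. It shows that nearly equal degrees do not suffice for the rule to hold.

## 9 Conclusion

We determined how many hidden nodes the single-cell results of [8] can tolerate. For rational $\eta\in(0,\frac12]$, the limit $k/\eta$ survives up to $\log n/\kappa(\eta)$ hidden nodes and, in the worst case, no further. For $\eta=\frac12$, removing $(\frac12+\varepsilon)\log^2n$ links from a large cell can therefore make the message count unbounded. For $\eta=0$, the order $\sqrt n$ survives up to $kn/(k+1)$ hidden nodes. The worst-case exponent then rises continuously and reaches 1 at $m=n$. In the plane, with a listen-only period, a vanishing fraction of hidden nodes can cost a factor of exactly five in the limit.

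Three questions remain open. Our proof of Theorem 1 uses the rationality of $\eta$ to follow the phases, and we have not proved it for irrational $\eta$. We have not determined the least number of hidden nodes needed in Theorem 3. Finally, we do not know whether the same capture effect changes the constant in the grid approximation of [8].

## Appendix: Proof of Lemma 1

Let $d\le y\le1-\eta$. A window opening at $b\in(x,x+y)$ closes before $x+\eta+y$ with probability $(x+y-b)/(1-\eta)$. The number of windows of $U$ in $(x,x+\eta+y)$ is therefore a sum of independent indicators, each with mean at most $y/(1-\eta)$. By regularity, their total mean lies between $\nu y^2/8$ and $2\nu y^2/(1-\eta)$.

Chernoff's bound [5, Chap. 2] gives (a) for $1\le l\le(1-\eta)/d$. The other values of $l$ follow by adjusting the constants, because $D^+(x)\le2$.

For (b), take $y=ld$. All the means are then at most $\frac12$, so the sum is zero with probability at least $\exp(-4l^2/(1-\eta))$.

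For (c), apply (a) with $l=\frac12\log\nu$ on a grid of spacing $\frac12d\log\nu$, and take a union bound. The conditional statements follow from (P3). □
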